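# The Price of Smoothness in a Two-Dimensional Reverse Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min\{f(x): x\in G,\ T(x)\notin \operatorname{int} D\}$ when the convex set $D\subseteq\mathbb R^2$ is fixed and only $f,G,T$ are input. For linear data the problem is known to be NP-hard if $D$ is bounded by a parabola or a hyperbola. We ask whether curvature alone forces this. Call a compact convex set with a positively curved $C^2$ boundary an oval. Arbitrarily $C^2$-close to any oval we find another one for which feasibility of *every* linear instance can be decided in polynomial time, given a membership oracle for $D$. Unless NP $\subseteq$ BPP, some of these ovals give problems which are not NP-hard. In contrast, the problem is NP-hard under Turing reductions as soon as one positively curved boundary arc has Hölder continuous curvature or can be evaluated by uniform circuits of small depth. For the best oval of class $C^{m,\alpha}$, $m\ge2$, outer approximation with tolerance $\varepsilon$ needs $\varepsilon^{-(1/2-1/(m+\alpha))}$ iterations in the worst case, up to factors polynomial in the input size and $\log(1/\varepsilon)$.

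**Key words.** Reverse convex program, outer approximation, computational complexity.

## 1. Introduction

Reverse convex constraints of low dimension have been studied since the early 1990s (see, e.g., Thach, Burkard & Oettli [20], Pferschy & Tuy [18]). The planar case reads

$$\min\{f(x): x\in G,\ T(x)\notin\operatorname{int}D\},\tag{P}$$

where $G\subseteq\mathbb R^n$ is compact and nonempty, $f$ is lower semicontinuous, $T=(T_1,T_2)$ is continuous and $D\subseteq\mathbb R^2$ is closed and convex. In [20] this problem is solved by outer approximation of a polar set of $D$. The method is shown there to be finite, for convergent cuts and any tolerance $\varepsilon>0$, but no bound on the number of iterations is given.

Let us fix $D$ and regard $(f,G,T)$ as the instance. We call an instance *linear* if $G$ is a polytope given by rational inequalities and $f,T$ are rational and affine. If $D$ is a rational polygon, one linear program per edge solves (P). If $D$ is bounded by a parabola or a hyperbola, (P) is NP-hard (Pardalos & Vavasis [17], Matsui [13]). The positive results for curved sets that we know of make one of three concessions. They allow a running time polynomial in $1/\varepsilon$ (e.g., Mittal & Schulz [15]), they restrict $G$ (e.g., Onn & Rothblum [16], Han *et al.* [10]), or they apply a random perturbation after the instance has been chosen (Kelner & Nikolova [11]).

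Our purpose is to find out whether every curved $D$ is hard. We work with *ovals*, that is, compact convex sets whose boundary is a $C^2$ curve of positive curvature. A polygon needs on the order of $\varepsilon^{-1/2}$ edges to approximate an oval within $\varepsilon$, so one might expect all ovals to behave alike. They do not.

* For a $C^2$-dense set of ovals, the method of [20] with suitable cuts decides the feasibility of every linear instance exactly and in polynomial time, given a membership oracle for $D$. Unless NP $\subseteq$ BPP, the problem is not NP-hard for some of them (Theorem 4.1).
* For each smoothness class we determine the least worst-case number of iterations of this method that an oval of the class can have, up to factors polynomial in the input size and $\log(1/\varepsilon)$ (Theorems 3.1 and 3.2). It *increases* with the smoothness.
* One positively curved arc makes the problem NP-hard under Turing reductions if its curvature is Hölder continuous, or if it can be evaluated by uniform circuits of small depth (Theorem 4.2).

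The reason is that a hard instance must come close to $\partial D$ in very many places without crossing it. A short input can do this if the boundary is predictable. We construct boundaries for which no short input can.

Several ingredients have precedents. Randomness is known to make near-optimal solutions rare for a fixed instance (Beier & Vöcking [3], Grill *et al.* [8]), and exponential shifts are used to limit near-ties by Miller *et al.* [14]. Fiorini *et al.* [7] show by counting that some polygons are not projections of small polytopes, whereas regular polygons and certain cyclic polytopes are (Ben-Tal & Nemirovski [5], Bogomolov *et al.* [6]). Our packing argument for support points follows Kamenev (see [12]). The geometric weights in our reduction come from [13, 17], and the linear description of circuits is standard (see Yannakakis [21]).

Section 2 constructs a random oval. Section 3 describes the method and bounds its number of iterations from both sides. Section 4 treats exact solution and returns to the product of two linear functions. Section 5 discusses the limits of the results.

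## 2. Construction of a Random Oval in the Plane

For $v\ne0$ let $\theta(v)\in\mathbb R/\mathbb Z$ be the polar angle of $v$ divided by $2\pi$. We assume that ovals contain $0$ in their interior. The *radial function* $\rho$ of an oval is defined by $\partial D=\{v\neq0:|v|=\rho(\theta(v))\}$. Distances between ovals refer to their radial functions.

Fix an integer $m\ge2$ and a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$.

**DEFINITION 2.1.** An oval is of *class* $C^{m,\omega}$ if $\rho\in C^m$ and

$$\|\rho\|:=\max_{0\le i\le m}\sup|\rho^{(i)}|+\sup_{0<|\theta-\theta'|\le1}\frac{|\rho^{(m)}(\theta)-\rho^{(m)}(\theta')|}{\omega(|\theta-\theta'|)}<\infty .$$

Put $a(r):=r^m\omega(r)$. For $0<\varepsilon\le1$ define

$$\lambda:=\log_2(2/\varepsilon),\qquad r_\varepsilon:=a^{-1}(\varepsilon),\qquad \Phi(\varepsilon):=r_\varepsilon/\sqrt\varepsilon .$$

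The function $a(r)/r^2$ is increasing, is at most $1$, and tends to $0$ with $r$. Hence $\Phi\ge1$, and $\Phi(\varepsilon)\to\infty$ as $\varepsilon\to0$. The two main cases are

$$\omega(r)=r^\alpha\ \ (0<\alpha\le1):\qquad \Phi(\varepsilon)=\varepsilon^{-(1/2-1/(m+\alpha))},\tag{2.1}$$

$$m=2,\ \ \omega(r)=\frac{2}{2+\ln(1/r)}:\qquad\Phi(\varepsilon)=O(\sqrt\lambda).\tag{2.2}$$

Let $D_0$ be a $C^\infty$ oval with radial function $\rho_0$, and let $\sigma\in(0,1)$ be a small rational number. Choose a piecewise polynomial $\psi:\mathbb R\to[0,1]$ of class $C^{m+1}$, with rational data, which equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For $j\ge2$ and $0\le i<2^j$ call $I_{j,i}:=[i2^{-j},(i+1)2^{-j})$ an *arc of level* $j$, and let $\psi_{j,i}$ be the $1$-periodization of $\psi(2^j\theta-i)$. With independent exponential random variables $\xi_{j,i}$ of mean $1$ set

$$\rho:=\rho_0-\sum_{j\ge2}A_j\sum_i\xi_{j,i}\psi_{j,i},\qquad A_j:=\sigma j^{-3}a(2^{-j}).\tag{2.3}$$

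Let $M_j:=\max_i\xi_{j,i}$ and $X:=\sum_j j^{-3}M_j$. From $\mathbb E M_j\le1+j\ln2$ we get $\mathbb EX<1$. So the event $\Omega_\sigma:=\{X\le\sigma^{-1/2}\}$ has probability at least $1-\sqrt\sigma$.

At most three terms of each level are nonzero at any point. With $r=2^{-j}$, the $\nu$-th derivative of level $j$ is therefore $O(\sigma j^{-3}M_j\,r^{m-\nu}\omega(r))$ for $\nu\le m+1$. Since $\omega(r)\min\{1,h/r\}\le\omega(h)$, this level has norm $O(\sigma j^{-3}M_j)$. Hence

$$\|\rho-\rho_0\|=O(\sqrt\sigma)\quad\text{on }\Omega_\sigma .$$

Positivity of $\rho$ and of the curvature are open conditions in $C^2$. We take $\sigma$ so small that on $\Omega_\sigma$ the function $\rho$ is the radial function of an oval $D$ of class $C^{m,\omega}$.

Before drawing the $\xi_{j,i}$, fix a family of instances, each named by its own binary string. The length $N$ of the string is the *size* of the instance. The linear instances in their usual encoding form one such family, but $G$ may also be discrete and $f,T$ may be nonlinear.

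For $x,x'\in G$ write $x'\preceq x$ if $(f,T_1,T_2)(x')$ is lexicographically at most $(f,T_1,T_2)(x)$. Every nonempty closed subset of $G$ has a least point in this order.

**DEFINITION 2.2.** (i) A point $x\in G$ is *early* if $|v|<\rho(\theta(v))$ for all $v=T(x')\ne0$ with $x'\preceq x$.

(ii) The arc $I_{j,i}$ is *critical* if there is an early point $x$ such that $v=T(x)\neq0$, $\theta(v)\in I_{j,i}$ and $|v|\ge\rho(\theta(v))-A_j$.

These notions make sense whenever $X<\infty$. On $\Omega_\sigma$ a point is early exactly when it strictly precedes all feasible solutions of (P). We shall show that critical arcs are rare.

**LEMMA 2.1.** *Let $\mathcal C\subseteq(-\infty,\infty]^p$ be totally ordered by the componentwise order, let $\xi_1,\dots,\xi_p$ be independent exponential variables of mean $1$, and let $\mu>0$. With probability at least $1-2e^{-\mu}$ there is no $g\in\mathcal C$ such that $\xi\le g$ and $\xi_i\ge g_i-1$ for at least $6\mu$ indices $i$.*

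*Proof.* Put $\Lambda(g):=\sum_i\min\{1,e^{-g_i}\}$. Let $g^-$ be the componentwise infimum of the members of $\mathcal C$ with $\Lambda\le\mu$, and let $g^+$ be the supremum of the other members. If one of the two classes is empty, its case below does not arise. Since $\mathcal C$ is a chain, each of $g^-,g^+$ is a limit of members of its class. Thus $\Lambda(g^-)\le\mu\le\Lambda(g^+)$.

Suppose that some $g\in\mathcal C$ has the stated property. If $\Lambda(g)>\mu$, then $\xi\le g^+$, and this event has probability at most $e^{-\Lambda(g^+)}\le e^{-\mu}$.

If $\Lambda(g)\le\mu$, then $Y:=\#\{i:\xi_i\ge g_i^--1\}\ge6\mu$. Now $Y$ is a sum of independent indicators and $\mathbb EY\le e\Lambda(g^-)\le e\mu$. Therefore

$$\Pr(Y\ge6\mu)\le e^{-6\mu}\,\mathbb Ee^Y\le e^{-6\mu+(e-1)e\mu}\le e^{-\mu}.\qquad\square$$

Fix an instance, a level $j$ and a parity. Condition on all variables except the $\xi_{j,i}$ with $i$ of this parity. On such an arc $I_{j,i}$ we have $\rho=\tilde\rho-A_j\xi_{j,i}$, where $\tilde\rho$ is now fixed. For $x\in G$ put

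$$g_i(x):=\inf\Big\{\frac{\tilde\rho(\theta(v))-|v|}{A_j}:\ v=T(x')\ne0,\ x'\preceq x,\ \theta(v)\in I_{j,i}\Big\}.$$

The vectors $g(x)$ form a chain which does not depend on the remaining variables.

Suppose that at least $6\mu$ arcs of this parity are critical. Choose an early witness for each, and let $x$ be the last witness in the order $\preceq$. Since $x$ is early, $\xi_{j,i}\le g_i(x)$ for all $i$ of the parity. For every critical one, $\xi_{j,i}\ge g_i(x)-1$. Lemma 2.1, applied to both parities, gives

$$\Pr(\text{at least }12\mu\text{ arcs of level }j\text{ are critical})\le4e^{-\mu}.$$

Take $\mu=N+j$. There are at most $2^N$ instances of size $N$, and $\sum_{N,j}2^Ne^{-N-j}<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many pairs of an instance and a level have $12(N+j)$ or more critical arcs.

Next let $v\neq0$ be a rational point of encoding length $\ell$. Given all variables except the $\xi_{2,i}$ with $\theta(v)\in I_{2,i}$, the number $\rho(\theta(v))$ has density at most $1/A_2$. So it equals $|v|$ with probability $0$, and it lies within $4^{-\ell}$ of $|v|$ with probability $O(4^{-\ell})$. These probabilities are summable over all $v$.

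Absorbing the finitely many exceptions into a constant, we obtain

**THEOREM 2.1.** *For almost every outcome in $\Omega_\sigma$ there is a constant $C$ such that*

(i) *every instance of size $N$ in the fixed family has at most $C(N+j)$ critical arcs of level $j$, for all $j\ge2$;*

(ii) *every rational point $v\ne0$ of encoding length $\ell$ satisfies $\big|\rho(\theta(v))-|v|\big|\ge4^{-\ell}/C$.*

An oval (2.3) with these two properties will be called *typical*.

## 3. The Solution Method and Its Number of Iterations

In this section $D$ is an oval. Constants may depend on $D$, but not on the instance or on $\varepsilon$. Put

$$D_\varepsilon:=\{v: v+[-\varepsilon,\varepsilon]^2\subseteq D\}.$$

This is a closed convex subset of $\operatorname{int}D$. As in [20], we look for $x\in G$ with $T(x)\notin D_\varepsilon$ and $f(x)\le\inf(\mathrm P)$. The following is the algorithm of [20] with exact subproblems, a rule for ties, and nearly deepest cuts.

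**ALGORITHM 3.1.**

*Initialization.* Find a minimizer $w$ of $f$ on $G$. If $T(w)\notin D_\varepsilon$, return $w$. Otherwise choose a triangle $W_0$ containing the polar set $E$ of $D-T(w)$, and put $k:=0$. Write

$$H_t:=\{v:\langle t,v-T(w)\rangle\ge1\}.$$

*Step k.a.* For each new vertex $t$ of $W_k$ find a $\preceq$-least point of $\{x\in G:T(x)\in H_t\}$. If this set is empty for every vertex of $W_k$, report that (P) is infeasible. Otherwise let $x^k$ be least among the points belonging to the vertices of $W_k$, and let $t^k$ be its vertex.

*Step k.b.* If $T(x^k)\notin D_\varepsilon$, return $x^k$.

*Step k.c.* Let $b^k$ maximize $\langle t^k,\cdot\rangle$ on $D$. Choose $v^k\in D$ with $|v^k-b^k|\le\varepsilon/2$, put

$$W_{k+1}:=W_k\cap\{t:\langle t,v^k-T(w)\rangle\le1\},$$

and pass to iteration $k+1$.

*Comments*

We always have $E\subseteq W_k$. A point outside $\operatorname{int}D$ lies in $H_t$ for some $t\in E$, and the condition is linear in $t$. Hence

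$$\mathbb R^2\setminus\operatorname{int}D\ \subseteq\ \bigcup\{H_t: t\text{ is a vertex of }W_k\}.\tag{3.1}$$

So a report of infeasibility is correct, and $x^k\preceq x$ for every feasible $x$. In particular $f(x^k)\le\inf(\mathrm P)$. If Step k.c is reached, then $T(x^k)\in\operatorname{int}D$, and therefore *$x^k$ is early*. Each cut creates at most two vertices, and $W_k$ has at most $k+3$ vertices.

We need some facts about ovals. There are $c_1,c_2>0$ such that, for $b\in\partial D$ with outer unit normal $u$,

$$\langle u,b-v\rangle\ge c_1|b-v|^2\ \ (v\in D),\qquad\langle u,b-v\rangle\le c_2|b-v|^2\ \ (v\in\partial D).\tag{3.2}$$

Moreover, $D$ contains the convex hull of any boundary point and the disc of radius $\min\rho$ about $0$. With $c_3:=\max\rho/\min\rho$ this gives

$$\rho(\theta(v))-|v|\le c_3\operatorname{dist}(v,\partial D)\qquad(0\ne v\in D).\tag{3.3}$$

**THEOREM 3.1.** *If $D$ is typical, then for every instance of size $N$ in the fixed family and every $\varepsilon\in(0,1]$, Algorithm 3.1 stops after*

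$$O\big((N+\lambda)\,\lambda^{5/2}\,\Phi(\varepsilon)\big)$$

*iterations.*

*Proof.* Consider an iteration which reaches Step k.c. Put $y^k:=T(x^k)$ and $u^k:=t^k/|t^k|$, and let $d_k$ be the distance from $b^k$ to the line $\partial H_{t^k}$. Since $y^k\in H_{t^k}$ and $y^k+\varepsilon u^k\in D$,

$$\varepsilon\le\langle u^k,b^k-y^k\rangle\le d_k .$$

In particular the cut removes $t^k$. Using (3.2) we also obtain

$$\operatorname{dist}(y^k,\partial D)\le d_k,\qquad|b^k-y^k|^2\le d_k/c_1.\tag{3.4}$$

For $l<k$ the vertex $t^k$ satisfies the $l$-th cut, so $\langle u^k,b^k-v^l\rangle\ge d_k$. Hence $\langle u^k,b^k-b^l\rangle\ge d_k/2$, and (3.2) yields

$$|b^k-b^l|^2\ge d_k/(2c_2)\qquad(l<k).\tag{3.5}$$

Fix a positive $d^*<\min\{\tfrac12\min\rho,\ A_2/(2c_3)\}$. By (3.5) only $O(1)$ iterations have $d_k\ge d^*$. Divide the others into $O(\lambda)$ groups of the form $d\le d_k<2d$, where $\varepsilon\le d<d^*$.

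Consider one group, and let $j\ge2$ be the largest index with $A_j\ge2c_3d$. Since $A_j\le4^{-j}$, we have $j=O(\lambda)$. By (3.3) and (3.4), each $y^k$ of the group is nonzero and satisfies $|y^k|\ge\rho(\theta(y^k))-A_j$. As $x^k$ is early, $\theta(y^k)$ lies in a critical arc of level $j$. By Theorem 2.1 there are $O(N+\lambda)$ such arcs.

By (3.3) and (3.4), the points $b^k$ belonging to one arc lie in a disc of radius $O(2^{-j}+\sqrt d)$. They are in convex position, so the perimeter of their convex hull has the same bound. By (3.5) their number is $O(1+2^{-j}/\sqrt d)$.

It remains to estimate $h:=2^{-j-1}$. If $h\le r_\varepsilon$, then $h/\sqrt d\le\Phi(\varepsilon)$. Otherwise $a(h)/h^2\ge a(r_\varepsilon)/r_\varepsilon^2=\Phi(\varepsilon)^{-2}$, while $A_{j+1}<2c_3d$ gives $a(h)=O(d\lambda^3)$. In both cases $h/\sqrt d=O(\lambda^{3/2}\Phi(\varepsilon))$. Multiplying by the numbers of arcs and groups completes the proof. $\square$

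For an arbitrary oval, (3.5) gives $O(\varepsilon^{-1/2})$ iterations, the order familiar from sandwich algorithms (Rote [19]). We now show that no oval of the class allows the factor $\Phi(\varepsilon)$ to be improved by more than a power of $\lambda$.

**DEFINITION 3.1.** A *chart* of a closed convex set $D$ is a rational affine coordinate system $(u,z)$ in which

$$D\cap[-1,2]^2=\{(u,z)\in[-1,2]^2: z\ge\varphi(u)\},$$

where $\varphi\in C^2$, $0\le\varphi\le\frac12$, and $\kappa\le\varphi''\le1/\kappa$ for some power of two $\kappa<1$.

Every positively curved $C^2$ arc of $\partial D$ yields a chart, by rescaling a small, narrow rectangle placed across it. If $D$ is of class $C^{m,\omega}$, so is $\varphi$, by the inverse function theorem. The change of coordinates can be absorbed into $T$.

The next lemma builds on the tent-map approximation of $u^2$ (Yarotsky [22], Beach *et al.* [2]).

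**LEMMA 3.1.** *Let $q(u)=\sum_{i=0}^mq_iu^i$ be rational with $q_2\ge m^2\sum_{i\ge3}|q_i|$, and let $p\ge1$. There is a polytope of size $O(p^2)$ with a linear image $K\subseteq\{(u,z):0\le u\le1,\ z\ge q(u)\}$ which contains $(u,q(u))$ for all $u\in2^{-p}\mathbb Z\cap[0,1]$. The mapping has coefficients $0,1,q_i$, and $|z-q_0|\le\sum_{i\ge1}|q_i|$ on $K$.*

*Proof.* Let $\Gamma$ be the cone of all $(s_0,s_1,s_2)$ for which there are $g_0,\dots,g_p$ with

$$g_0=s_1,\qquad0\le g_i\le2\min\{g_{i-1},s_0-g_{i-1}\}\ \ (1\le i\le p),\qquad s_2\ge s_1-\sum_{i=1}^p4^{-i}g_i .$$

For $s_0=1$ we have $4g_{i-1}(1-g_{i-1})\ge g_i+g_i(1-g_i)$, with equality when $g_i$ is maximal. Hence

$$s_1(1-s_1)\ge\sum_{i=1}^p4^{-i}g_i+4^{-p}g_p(1-g_p),$$

and so $s_2\ge s_1^2$. If $s_1=u$ is a grid point and all $g_i$ are maximal, then $g_p\in\{0,1\}$, which shows that $(1,u,u^2)\in\Gamma$. The constraints force $s_0\ge0$, and $s_0=0$ forces $s_1=0\le s_2$. Consequently

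$$s_2-2us_1+u^2s_0\ge0\qquad(s\in\Gamma,\ u\in\mathbb R).\tag{3.6}$$

Take $\mu_0=1$ and variables $\mu_1,\dots,\mu_m\in[0,1]$. Impose, with separate auxiliary variables,

$$(\mu_0,\mu_1,\mu_2)\pm(\mu_i,\mu_{i+1},\mu_{i+2})\in\Gamma\qquad(0\le i\le m-2),$$

and map to $u:=\mu_1$, $z:=\sum q_i\mu_i$. For a grid point $u$ the choice $\mu_i=u^i$ is feasible, because $1\pm u^i\ge0$.

Given any feasible $\mu$, let $\mathcal L$ be the linear functional on polynomials in $U$ with $\mathcal L(U^i)=\mu_i$. By (3.6), $|\mathcal L(U^i(U-u)^2)|\le S:=\mathcal L((U-u)^2)$ for $0\le i\le m-2$. Apply $\mathcal L$ to the identities

$$U^l-u^l-lu^{l-1}(U-u)=(U-u)^2\sum_{i=0}^{l-2}(l-1-i)u^{l-2-i}U^i .$$

This gives $z-q(u)\ge S\big(q_2-m^2\sum_{l\ge3}|q_l|\big)\ge0$. $\square$

**THEOREM 3.2.** *Let $D$ be any oval of class $C^{m,\omega}$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some feasible linear instance of size $O(\lambda^2)$ makes Algorithm 3.1 perform at least $c\,\Phi(\varepsilon)$ iterations. The same holds with any other cuts valid for $E$ and any other rule for ties in $f$.*

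*Proof.* We work in a chart. There is $c_4$ such that, for small $\varepsilon$, all points with $0\le u\le1$ and $\varphi(u)+c_4\varepsilon\le z\le1$ lie in $D_\varepsilon$.

Let $r$ be a power of two with $r_\varepsilon/2<r\le r_\varepsilon$. The Taylor polynomial of degree $m$ of $u\mapsto\varphi(ru)$ at $0$ has error $O(a(r))=O(\varepsilon)$ on $[0,1]$. Round its coefficients to within $\varepsilon$ and raise the constant term. We obtain a polynomial $q$ with coefficients of $O(\lambda)$ digits such that

$$\varphi(ru)+c_4\varepsilon\le q(u)\le\varphi(ru)+c_5\varepsilon\qquad(0\le u\le1).$$

Here $q_2\ge\kappa r^2/2-\varepsilon$ and $q_i=O(r^3+\varepsilon)$ for $i\ge3$. Since $\varepsilon/r^2\to0$, Lemma 3.1 applies for small $\varepsilon$. Choose $p$ so that $h:=r2^{-p}$ satisfies

$$c_5\varepsilon\le\kappa h^2/2<4c_5\varepsilon .$$

Then $2^p$ has the order of $\Phi(\varepsilon)$. Multiply the first coordinate in Lemma 3.1 by $r$. This gives a polytope $G_0$ and a mapping $T_0$, of total size $O(\lambda^2)$, with $K:=T_0(G_0)\subseteq D_\varepsilon$. For $0\le i\le2^p$ the set $K$ contains a point vertically above $b_i:=(ih,\varphi(ih))$, at distance at most $c_5\varepsilon$.

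Let $i\neq i'$ be even. The midpoint of $b_i$ and $b_{i'}$ lies at least $\kappa h^2/2$ above $b_{(i+i')/2}$, so $K$ has a point vertically below it or equal to it. By convexity $K$ also has a point vertically above it. Hence this midpoint belongs to $K$. Thus a half-plane which misses $K$ contains at most one $b_i$ with $i$ even.

Now take a fixed rational vector $v_0$ longer than the diameter of $D$, and put

$$G:=G_0\times[0,1],\qquad T(x,\tau):=T_0(x)+\tau v_0,\qquad f(x,\tau):=\tau .$$

All points with $\tau=1$ are feasible, and $T(w)\in K\subseteq D_\varepsilon$. If the algorithm stops in iteration $k$, the returned point has $f>0$. Hence $H_t\cap K=\emptyset$ for every vertex $t$ of $W_k$. By (3.1) these half-planes cover all $b_i$. Therefore $k+3\ge2^{p-1}+1$. $\square$

We have $\Phi(\varepsilon)^{-2}=r_\varepsilon^{m-2}\omega(r_\varepsilon)$ and $r_\varepsilon^{m+1}\le\varepsilon\le r_\varepsilon^2$. The two theorems therefore give

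**COROLLARY 3.1.** *The class $C^{m,\omega}$ contains an oval for which Algorithm 3.1 solves all linear instances in a number of iterations polynomial in $N$ and $\lambda$ if and only if $m=2$ and $1/\omega(r)$ is bounded by a polynomial in $\log(2/r)$.*

## 4. Linear Programs with a Fixed Reverse Convex Constraint

We now remove the tolerance and consider the decision problem

$$\text{given a linear instance, is there }x\in G\text{ with }T(x)\notin\operatorname{int}D\,?\tag{F$_D$}$$

A bound on $f$ can be included in $G$, so this is the decision version of (P). NP-hardness refers to polynomial-time Turing reductions. A membership oracle tells whether a rational point lies in $D$.

**THEOREM 4.1.** *Take $m,\omega$ as in (2.2), and take the family of linear instances.*

(i) *For every typical $D$, problem $(\mathrm F_D)$ is solvable in deterministic polynomial time with a membership oracle for $D$. Such sets are $C^2$-dense among all ovals.*

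(ii) *Let $D_0$ be the unit disc. Unless* NP $\subseteq$ BPP, *problem $(\mathrm F_D)$ fails to be NP-hard for almost every outcome in $\Omega_\sigma$.*

*Proof.* (i) The vertices of $T(G)$ have encoding length polynomial in $N$. By Theorem 2.1(ii) and (3.3) we can choose a power of two $\varepsilon$, with $\lambda$ polynomial in $N$, such that each of these vertices lies in $D_\varepsilon$ if it lies in $\operatorname{int}D$. Run Algorithm 3.1 with this $\varepsilon$.

If the instance is infeasible, then $T(G)\subseteq D_\varepsilon$, and the algorithm can only stop by reporting infeasibility. If the instance is feasible, that report is excluded by (3.1). So the algorithm decides $(\mathrm F_D)$. By Theorem 3.1 it takes $O((N+\lambda)\lambda^3)$ iterations.

It remains to bound the work per iteration. Since $E$ lies in the disc of radius $1/\varepsilon$, the triangle $W_0$ can be written with $O(\lambda)$ digits. Step k.b needs four oracle calls.

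For Step k.c we use the following result [9, Section 4.3]. Given a membership oracle for a convex body with known inner and outer balls, one can find a point within $\delta$ of the body whose value for a given rational linear function is at least the maximum minus $\delta$, in time polynomial in the data and $\log(1/\delta)$. Scale $t^k$ to have length between $1$ and $2$, and let $\delta$ be a small multiple of $\varepsilon^2$. By (3.2) the point found is within $\varepsilon/4$ of $b^k$. Contract it towards $0$ by a small multiple of $\varepsilon$ and round it. This gives an admissible $v^k\in D$ with $O(\lambda)$ digits.

Every vertex of $W_k$ is thus the intersection of two lines of polynomial size, uniformly in $k$. Each subproblem in Step k.a amounts to three linear programs of polynomial size.

Density follows because $C^\infty$ ovals are $C^2$-dense and $\sigma$ may be arbitrarily small.

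(ii) Write $\xi_{j,i}=-\ln U_{j,i}$, where the binary digits of the $U_{j,i}$ are the bits of a uniformly random oracle $R$. For a typical outcome in $\Omega_\sigma$, membership in $D$ is decidable in polynomial time relative to $R$. Indeed, by Theorem 2.1(ii) it suffices to compute $\rho(\theta(v))-|v|$ to $O(\ell)$ digits. The levels above $J$ contribute at most $3\cdot4^{-J}$. At a given argument each lower level involves at most three variables. These satisfy $\xi_{j,i}\le j^3\sigma^{-1/2}$, so polynomially many digits of $U_{j,i}$ determine them accurately enough.

If $(\mathrm F_D)$ were NP-hard with positive probability, part (i) would put SAT in $\mathrm P^R$ for a set of oracles $R$ of positive measure. Every language with this property belongs to BPP (Bennett & Gill [4], Ambos-Spies [1]). $\square$

We turn to the opposite direction.

**DEFINITION 4.1.** A function $\varphi$ on $[0,1]$ is *shallow* if, for some $\alpha\in(0,1)$, one can construct in time polynomial in $\ell$ a Boolean circuit of fan-in two and depth $O(\ell^{1-\alpha})$ which maps every $\ell$-digit binary fraction $u$ to a binary number within $2^{-\ell}$ of $\varphi(u)$.

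Every function which can be evaluated in the parallel complexity class NC is shallow. In particular $u^2$ is shallow.

**LEMMA 4.1.** *Let $\varphi\in C^2[0,1]$ be shallow, with $\kappa\le\varphi''\le1/\kappa$ for a power of two $\kappa<1$. From a 3-SAT formula one can construct in polynomial time a rational $\gamma>0$ and a nonempty polytope with an affine image $K\subseteq[0,1]\times[\varphi(0)-1,\varphi(0)+1]$ such that*

(i) *if the formula is satisfiable, then $z\le\varphi(u)-\gamma$ for some $(u,z)\in K$;*

(ii) *otherwise $z\ge\varphi(u)+\gamma$ for all $(u,z)\in K$.*

*Proof.* Let the formula have $n$ variables and three literals per clause. Take $x\in[0,1]^n$ and require the literals ($x_i$ or $1-x_i$) of each clause to have sum at least $1$. For an integer $\beta$ to be chosen below put

$$\delta_k:=2^{-k\beta},\qquad u_k(x):=\sum_{i\le k}\delta_ix_i,\qquad u:=u_n(x),\qquad\gamma:=\kappa\delta_n^2/96,$$

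and $\Delta_k(v):=\varphi(v+\delta_k)-\varphi(v)$. Let $\bar x$ be a nearest 0–1 vector to $x$. Put $e_i:=|x_i-\bar x_i|$ and $V:=\sum_i\delta_i^2e_i$.

*The function to be represented.* Since $\varphi''\ge\kappa$ and $x_k(1-x_k)\ge e_k/2$,

$$\varphi(u_k(x))-\varphi(u_{k-1}(x))\le x_k\Delta_k(u_{k-1}(x))-\tfrac\kappa4\delta_k^2e_k .$$

The function $\Delta_k$ has Lipschitz constant $\delta_k/\kappa$, and $\sum_{k>i}\delta_k\le2^{1-\beta}\delta_i$. Summing over $k$ therefore gives

$$\Psi(x):=\varphi(0)+\sum_kx_k\Delta_k(u_{k-1}(\bar x))\ \ge\ \varphi(u)+\Big(\frac\kappa4-\frac{2^{1-\beta}}\kappa\Big)V.\tag{4.1}$$

At 0–1 points we have $\Psi(x)=\varphi(u)$. Write

$$\Delta_k(u_{k-1}(\bar x))=\Delta_k(0)+\sum_{j<k}B_{jk},\qquad B_{jk}:=\Delta_k(u_j(\bar x))-\Delta_k(u_{j-1}(\bar x)).$$

The number $B_{jk}$ depends only on $\bar x_1,\dots,\bar x_j$ and lies in $[0,\delta_j\delta_k/\kappa]$.

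*Circuits.* Let $\ell:=3n\beta$. Evaluate $\varphi$ at the four arguments occurring in $B_{jk}$, form the signed sum, clip it to the above interval and truncate. This approximates $B_{jk}$ within $5\cdot2^{-\ell}$ by

$$\frac{\delta_j\delta_k}\kappa\sum_{\nu=1}^\ell2^{-\nu}F_{jk\nu}(\bar x_1,\dots,\bar x_j),$$

where the Boolean functions $F_{jk\nu}$ have circuits of depth at most $H=O((n\beta)^{1-\alpha})$. Compute also rational numbers $\zeta_0$ and $\zeta_k$ within $2^{1-\ell}$ of $\varphi(0)$ and $\Delta_k(0)$, respectively. Choose $\beta:=C'n^{\lceil1/\alpha\rceil}$ with a large integer constant $C'$. Then all these errors add up to at most $\gamma$, and

$$\beta\ge H+6+2\log_2(1/\kappa).\tag{4.2}$$

*Linear constraints.* Move all negations to the inputs, which at most doubles the size of a circuit and does not increase its depth. Replace the input literals by $x_i$ or $1-x_i$. Give each gate a variable $y\in[0,1]$. If its inputs are $y',y''$, require $y\ge y'$ and $y\ge y''$ for an OR gate, and $y\ge y'+y''-1$ for an AND gate. By induction on the depth, the output variable $y_{jk\nu}$ satisfies

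$$y_{jk\nu}\ge F_{jk\nu}(\bar x)-2^H\sum_{i\le j}e_i .$$

Introduce $s_{jk\nu}\in[0,1]$ with $s_{jk\nu}\ge x_k+y_{jk\nu}-1$. Then

$$s_{jk\nu}\ge x_kF_{jk\nu}(\bar x)-2^H\sum_{i\le j}e_i.\tag{4.3}$$

Finally put

$$z:=\zeta_0+\sum_k\zeta_kx_k+\sum_{j<k}\frac{\delta_j\delta_k}\kappa\sum_\nu2^{-\nu}s_{jk\nu}-2\gamma .$$

The polytope is nonempty: take all $x_i=\frac12$ and all other variables equal to $1$. For large $C'$ we have $|z-\varphi(0)|\le1$ on it.

*Verification.* For a satisfying assignment, give the gates their true values and put $s_{jk\nu}=x_kF_{jk\nu}(x)$. Then $z\le\Psi(x)-\gamma=\varphi(u)-\gamma$, which is (i).

For any point of the polytope,

$$\sum_{j<k}\delta_j\delta_k\sum_{i\le j}e_i\le2^{2-\beta}V .$$

Thus (4.1)–(4.3) yield

$$z\ge\Psi(x)-3\gamma-\frac{2^{H+2-\beta}}\kappa V\ge\varphi(u)-3\gamma+\frac\kappa8V .$$

If the formula is unsatisfiable, $\bar x$ violates a clause, so some $e_i\ge\frac13$. Then $\kappa V/8\ge4\gamma$, which gives (ii). $\square$

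**THEOREM 4.2.** *Let $D\subseteq\mathbb R^2$ be closed and convex. Problem $(\mathrm F_D)$ is NP-hard if $D$ has a chart in which either*

(i) *$\varphi$ is shallow, or*

(ii) *$\varphi''$ is Hölder continuous.*

*Proof.* (i) The set $K$ of Lemma 4.1 lies in $\operatorname{int}D$ exactly when the formula is unsatisfiable.

(ii) Let $\alpha\in(0,1]$ be a rational Hölder exponent. Apply Lemma 4.1 to the function $u^2$, obtaining $K$ and $\gamma$. Let $r$ be a small power of two. Instances of $(\mathrm F_D)$ in which $G$ is a single point test membership in $\operatorname{int}D$. By bisection the reduction can therefore compute $\varphi(0),\varphi(r/2),\varphi(r)$ to within $r^{2+\alpha}$.

Let $q(u)=q_0+q_1u+q_2u^2$ take the computed values at $u=0,\frac12,1$. Comparison with the Taylor polynomial gives, for small $r$,

$$|q(u)-\varphi(ru)|\le c_6r^{2+\alpha}\ \ (0\le u\le1),\qquad q_2\ge\kappa r^2/4 .$$

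Choose $r$ small enough, with polynomially many digits, that also $c_6r^\alpha<\kappa\gamma/4$. Map $K$ into the chart by

$$(u,z)\mapsto(ru,\ q_0+q_1u+q_2z).$$

The height of an image point above the graph of $\varphi$ is $q_2(z-u^2)+q(u)-\varphi(ru)$. It has the sign of $z-u^2$ whenever $|z-u^2|\ge\gamma$. So the image lies in $\operatorname{int}D$ exactly when the formula is unsatisfiable. $\square$

**EXAMPLE 4.1.** Consider the product constraint $T_1(x)\cdot T_2(x)\le1$ of [20], for linear instances with $T(G)\subseteq[0,2]^2$. There is a $C^\infty$ oval $D_0$ which coincides with $\{v:v_1v_2\ge1\}$ near this square. A chart near $(1,1)$ shows that these instances are NP-hard, in accordance with [13].

Move the origin to a rational interior point of $D_0$. By Theorem 4.1 we can bend the boundary once, changing its position, tangent and curvature by as little as we wish, so that feasibility of all these instances is decidable in polynomial time with a membership oracle. If the new oval must have Lipschitz continuous curvature, then by (2.1) the best attainable number of iterations over all linear instances is $\varepsilon^{-1/6}$. With a Lipschitz continuous third derivative it is $\varepsilon^{-1/4}$. Both statements hold up to factors polynomial in $N$ and $\lambda$.

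## 5. Discussion

Theorems 3.1 and 4.1 are worst-case statements. The oval is drawn once, and the instance may then be chosen with full knowledge of it. Such knowledge costs only the term $N$ in Theorem 3.1. This distinguishes the results from smoothed analysis as in [3, 11]. They do not give a fast method for a prescribed set such as the hyperbola, since the perturbation changes the constraint and the constants depend on it.

The membership oracle in Theorem 4.1 would be difficult to remove. Suppose that $(\mathrm F_D)$ belongs to P for some oval, without an oracle. Then $\varphi$ can be evaluated in polynomial time by bisection. If P = NC, this makes $\varphi$ shallow, and Theorem 4.2 gives P = NP. So exhibiting such an oval would prove that P $\ne$ NC or P = NP. We do not know whether every oval whose boundary can be evaluated in polynomial time gives an NP-hard problem.

Theorem 3.2 and Corollary 3.1 need no complexity assumption, but they concern outer approximation only. Theorem 4.2 applies to all algorithms, but it leaves a gap between Hölder moduli and the logarithmic moduli of Corollary 3.1. Closing this gap, and treating constraints of dimension greater than two, are left open.
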